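# Control Capacity of the Perception–Action Loop with Noisy Actuators: Linear Systems and Weakly Driven Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract**—Empowerment is the capacity of the channel from an agent's controls to the future outputs of a dynamic system. We study it when the loop is closed through a limited sensing link, for continuous-time systems whose noise enters through the actuator. The sensing budget $R$ and the actuation budget $P$, both measured in nats, turn out to combine like conductances in series, $K=RP/(R+P)$. For every linear time-varying system of this kind, the capacity to the final noisy output is $\min\{K,G\}$ up to an additive logarithmic term, where $G$ is a log-determinant of the controllability Gramian.

Our main theorem concerns nonlinear, time-periodic, controllable and observable systems on a torus. The control is as weak as the noise, the output is recorded once per period, and the budgets are taken per unit time. We let the horizon grow, then the actuator noise vanish, then the output noise vanish. The capacity per unit time then lies between $\sup_\mu h_\mu\min\{1,K/\Lambda_\mu\}$ and $\min\{K,h_{\rm top}\}$, where $h_\mu$ is the entropy and $\Lambda_\mu$ the sum of the positive Lyapunov exponents of an invariant measure $\mu$. It equals $K$ whenever some measure has $h_\mu=\Lambda_\mu\ge K$. It equals the lower bound for all budgets when the chain recurrent set is hyperbolic, with neutral directions allowed. The upper bounds cover all causal strategies and sensing links. The lower bounds use a white Gaussian link with feedback and a sensor that knows the state and the agent's plan.

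## I. Introduction

An agent is joined to the system it controls by two channels. One carries measurements to the controller, and the other carries actions to the system. Each has a finite capacity, and the dynamics amplifies noise and control alike. We ask how much information about its intentions the agent can put into the observed behaviour of the system when all three limitations act together.

### A. Empowerment

Empowerment [1] is the capacity from actions to future observations. Tiomkin, Polani and Tishby [2] studied it for open-loop linear systems in continuous time. They expressed it through the controllability Gramian and found that it saturates as the horizon grows. They described this channel as the dual of the sensing channel of Tatikonda and Mitter [3], and argued that a theory of the action–perception cycle must treat both. They also proposed nonlinear systems as the next step.

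Later work [4] extended the definition to sequences of future states and related it to Lyapunov exponents, in the linear-response approximation. Shah and Tiomkin [5] proposed the sum of the positive exponents as a measure of the information production that an agent can control.

Here we treat the two channels together. In the nonlinear case the horizon tends to infinity first, so no single linearization describes the channel.

### B. Communication-limited control

To stabilize a linear system, the sensing rate must exceed the sum of the unstable exponents [3], [6]. The same holds for the capacity of a Gaussian actuation channel [7]. The joint trade-off between information and quadratic cost is known for linear Gaussian regulation [8]–[10], and for mean-square stabilization the series formula can be read from that theory. Our feedback law combines its filter and regulator with the signalling idea of Schalkwijk and Kailath [11]; see also [12].

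A capacity bound needs more than a bound on quadratic cost, because a distribution can have small entropy and large variance. The entropy that feedback can remove is known to be bounded in terms of the sensed information [13], and separately in terms of the control energy [14]. Related information bounds for feedback appear in [15], [16]. Lemma III.1 bounds it by both resources jointly, and is tight up to a logarithmic term.

Hayes, Grebogi and Ott [17] showed that small controls can write a message into a chaotic orbit, and topological entropy serves as the capacity in that literature [18]. Kawan [19] bounded the data rate needed to hold a system near a hyperbolic set in terms of unstable volume growth and entropy. To our knowledge, the dependence of the message rate on finite sensing and actuation budgets has not been determined before.

Section II defines the problem and states the theorems. Section III proves the entropy inequality. Section IV constructs the control process and settles the linear case. Section V treats nonlinear systems, Section VI gives examples, and Section VII summarises.

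## Main Result

When noise enters through the actuator, the sensing budget $R$ and the actuation budget $P$ act to leading order through

$$K=\Big(\frac1R+\frac1P\Big)^{-1}.\tag{1}$$

Two channels of equal capacity therefore deliver half of that capacity. For a linear system the only other limit is set by the Gramian (Theorem II.1).

For a weakly driven nonlinear system, an agent that follows the typical orbits of an invariant measure $\mu$ transmits $h_\mu$ nats per unit time. It uses up $\Lambda_\mu$ of the rate $K$ in doing so. Acting for as large a fraction of the time as it can afford, it obtains

$$\Psi(K)=\sup_\mu\; h_\mu\min\Big\{1,\frac{K}{\Lambda_\mu}\Big\}.\tag{2}$$

Under the assumptions and limits of Section II-C, Theorem II.2 shows that this rate is achievable, that no strategy exceeds $K$, and that for hyperbolic systems no strategy exceeds $\Psi(K)$.

## Notation

A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\preceq$ the order of symmetric matrices. Discrete entropy, differential entropy and mutual information are $H[\cdot]$, $h[\cdot]$ and $I[\cdot\,;\cdot]$, in nats. For $V\in\mathbb R^n$ we use the maximum-entropy bounds

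$$h[V]\le\frac n2\ln\frac{2\pi e\,\mathbf E|V|^2}{n},\qquad h[V]\le n\ln\big(c_n\mathbf E|V|\big).\tag{3}$$

Adding a uniform vector gives $H[V]\le n\ln\big(c_n(\sqrt n+\mathbf E|V|)\big)$ for $V\in\mathbb Z^n$. The initial state is fixed and known.

## II. Problem Definition

### A. The loop

Consider

$$dx=f(t,x)\,dt+\varepsilon B\,(u\,dt+dw),\qquad 0\le t\le T.\tag{4}$$

A *strategy* consists of a filtration $(\mathcal F_t)$ for which $w$ is a standard Wiener process, an $\mathcal F_0$-measurable message $M$ in a standard Borel space, and a progressively measurable control $u$. It has *budgets* $(R,P)$, with $R,P>0$, if

$$I[w;u\mid M]\le R,\qquad \tfrac12\,\mathbf E\int_0^T|u|^2dt\le P.\tag{5}$$

The physical control is $\varepsilon u$. Thus $P$ is its energy divided by $2\varepsilon^2$, which is the Shannon capacity of the noisy actuator. We measure information about $M$, since in closed loop $u$ also depends on the noise.

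If $u$ is computed from $M$ and the output $z$ of a sensing link, then $I[w;u\mid M]\le I[w;z\mid M]$. So (5) covers every link whose total capacity with feedback is at most $R$. For the white Gaussian link with a causal input $s$ and an independent Wiener noise $v$, one has [20]

$$dz=s\,dt+dv,\qquad I[w;z\mid M]\le\tfrac12\,\mathbf E\int_0^T|s|^2dt.\tag{6}$$

Our lower bounds use this link and keep the right side of (6) within the sensing budget. The sensor knows $M$ and the past of $x$ and $z$, hence also the past of $Bw$.

### B. Linear systems

Let $f=A(t)x$ on $\mathbb R^n$, with $A(t)$ and $B=B(t)$ continuous. The output is $y=Cx(T)+\nu\in\mathbb R^k$, with independent noise $\nu\sim\mathcal N(0,\Sigma_\nu)$ and $\Sigma_\nu\succ0$. Let $W_T$ be the controllability Gramian on $[0,T]$, and put

$$G=\tfrac12\ln\det\big(I+\varepsilon^2\Sigma_\nu^{-1}CW_TC'\big).$$

Let $\mathcal C$ be the supremum of $I[M;y]$ under (5).

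**Theorem II.1.** *For every such system and every horizon,*

$$\min\{K,G\}-\frac k2\ln2\;\le\;\mathcal C\;\le\;\min\{K,G\}+k+k\ln\Big(1+\frac{2P}k\Big).$$

### C. Nonlinear systems

Now let $x\in\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and let $B$ be constant. Let $f$ have period one in $t$, which includes the autonomous case, and let $f,\partial_xf,\partial_x^2f$ be continuous. Write $\varphi_{s,t}$ for the flow of $\dot x=f$, and $F=\varphi_{0,1}$. The observer receives

$$y_j=g(x(j))+\delta\nu_j,\qquad j=1,\dots,T,$$

where $g$ is Lipschitz and the $\nu_j$ are independent standard Gaussian vectors. We assume:

- **(A1)** The linearization along every uncontrolled trajectory is controllable on $[0,1]$.
- **(A2)** For some integer $T_0$, the system $\dot x=f+B\bar u$ can be steered from any state to any state on $[0,T_0]$, with $\int|\bar u|^2$ uniformly bounded.
- **(A3)** The sequence $(g(F^jx))_{j\ge1}$ determines $x$.

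The first two hold, for example, if $B$ has rank $n$.

Let $\mathcal C(T,\varepsilon,\delta)$ be the supremum of $I[M;y_1,\dots,y_T]$ with budgets $(RT,PT)$. Define

$$\kappa^+=\lim_{\delta\to0}\,\limsup_{\varepsilon\to0}\,\limsup_{T\to\infty}\frac{\mathcal C(T,\varepsilon,\delta)}T,$$

and define $\kappa^-$ with lower limits. The outer limit exists by monotonicity. When the two agree we write $\kappa$.

For an $F$-invariant probability measure $\mu$, let $h_\mu$ be its Kolmogorov–Sinai entropy. Let $\Lambda_\mu=\int\sum_i\max\{\lambda_i,0\}\,d\mu$, where the $\lambda_i$ are the Lyapunov exponents. We use Ruelle's inequality $h_\mu\le\Lambda_\mu$ [21] and the variational principle $h_{\rm top}=\sup_\mu h_\mu$ [22]. In (2), a term with $\Lambda_\mu=0$ is zero.

A $\rho$-pseudo-orbit is a sequence with $\operatorname{dist}(x_{j+1},Fx_j)\le\rho$. The chain recurrent set $\Omega$ consists of the points that lie on a periodic $\rho$-pseudo-orbit for every $\rho>0$. Our hyperbolicity condition is:

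- **(H)** Over $\Omega$ there is a continuous $DF$-invariant splitting $E^u\oplus E^{cs}$ such that $E^u$ is uniformly expanded and $\limsup_j\frac1j\ln\sup_\Omega\|DF^j|_{E^{cs}}\|\le0$.

It holds if $F$ is an Axiom A diffeomorphism without cycles, or the time-one map of an Axiom A flow without cycles.

**Theorem II.2.** *Under (A1)–(A3),*

$$\Psi(K)\le\kappa^-\le\kappa^+\le\min\{K,h_{\rm top}\}.\tag{7}$$

*Moreover:*

1. *If some invariant measure has $h_\mu=\Lambda_\mu\ge K$, then $\kappa=K$.*
2. *If $K\ge\sup_\mu\Lambda_\mu$, then $\kappa=h_{\rm top}$.*
3. *If (H) holds, then $\kappa=\Psi(K)$ for all $R,P>0$.*

Items 1 and 2 follow at once from (7).

## III. Entropy Removed by Feedback

All our upper bounds rest on the following inequality.

**Lemma III.1.** *Let $u$ be progressively measurable with finite mean energy. Let $\Phi(t)$ be a continuous deterministic matrix with $k$ rows, and put*

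$$\xi=\int_0^T\Phi\,(u\,dt+dw),\qquad\Gamma=\int_0^T\Phi\Phi'dt.$$

*Let $\nu\sim\mathcal N(0,\Sigma_\nu)$ be independent, with $\Sigma_\nu\succ0$. For all $\theta\in[0,1]$ and $\eta\in(0,1)$,*

$$h[\xi+\nu]\ge\tfrac12\ln\det\big(2\pi e(\Sigma_\nu+\Gamma)\big)-\theta^2I[w;u]-\frac{(1-\theta)^2}{2(1-\eta)}\,\mathbf E\!\int_0^T\!|u|^2dt-\frac k2\ln\frac1\eta.\tag{8}$$

*Proof. Step 1: simple controls.* On each interval $[t_i,t_{i+1})$ of a uniform grid, replace $u$ by its average over the preceding interval, rounded towards zero to a finite set. Use zero on the first interval. The new control is a causal function of $u$, and neither its information nor its energy is larger.

As the grid and the rounding are refined, the new $\xi$ converges to the old one in $L^2$. Differential entropy is upper semicontinuous under this convergence, because second moments converge and relative entropy to a fixed Gaussian is lower semicontinuous. We may therefore assume that $u=u_i$ on $[t_i,t_{i+1})$, with $u_i$ finite-valued and $\mathcal F_{t_i}$-measurable. Write $u^i=(u_0,\dots,u_i)$.

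*Step 2: two entropy balances.* Put

$$X_t=\int_0^t\Phi\,(u\,ds+dw)+\zeta_t,\qquad\zeta_t\sim\mathcal N\Big(0,\;\Sigma_\nu+\eta\int_t^T\Phi\Phi'ds\Big),$$

with $\zeta_t$ independent of $\mathcal F_T$. Then $X_T$ has the law of $\xi+\nu$. Since $\Sigma_\nu+\eta\Gamma\succeq\eta(\Sigma_\nu+\Gamma)$, the entropy $h[X_0]$ is at least the sum of the first and last terms on the right of (8). It remains to bound $\Delta=h[X_0]-h[X_T]$.

For $t\in[t_i,t_{i+1}]$ write $X_t=V_t+Z_t$, where $Z_t=\int_{t_i}^t\Phi\,dw+\zeta_t$. The vector $V_t$ is $\mathcal F_{t_i}$-measurable, with $\dot V_t=\Phi u_i$. The vector $Z_t$ is Gaussian and independent of $\mathcal F_{t_i}$. Its covariance $\Theta_t\succeq\Sigma_\nu$ satisfies $\dot\Theta_t=(1-\eta)\Phi\Phi'$. Define

$$a=-\Phi'\Theta_t^{-1}\mathbf E[Z_t\mid X_t],\qquad\tilde a=-\Phi'\Theta_t^{-1}\mathbf E[Z_t\mid X_t,u^i].$$

These are $\Phi'$ times the gradients of the log-densities of $X_t$ and of $X_t$ given $u^i$. The tower property gives

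$$\mathbf E[a'\tilde a]=\mathbf E|a|^2,\qquad\mathbf E[u_i'\tilde a]=0.\tag{9}$$

The density $p$ of $X_t$ satisfies

$$\partial_tp=-\operatorname{div}\big(p\,\mathbf E[\Phi u_i\mid X_t=\cdot\,]\big)+\tfrac{1-\eta}2\operatorname{Tr}(\Phi\Phi'\nabla^2p).$$

The conditional density satisfies the same equation with a drift that is constant in space. Both are nondegenerate Gaussian convolutions of laws with Gaussian tails. We may thus differentiate the entropies and integrate by parts, as in de Bruijn's identity:

$$\frac d{dt}h[X_t]=\frac{1-\eta}2\mathbf E|a|^2-\mathbf E[u'a],\qquad\frac d{dt}h[X_t\mid u^i]=\frac{1-\eta}2\mathbf E|\tilde a|^2.$$

At time $t_i$ the conditional entropy drops by $I[X_{t_i};u_i\mid u^{i-1}]$. This is at most $I[w;u_i\mid u^{i-1}]$, since $X_{t_i}$ is a function of $w$, $u^{i-1}$ and independent noise. The drops therefore sum to at most $I[w;u]$. As $h[X_T]\ge h[X_T\mid u]$, we obtain

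$$\Delta=\int_0^T\mathbf E\Big[u'a-\frac{1-\eta}2|a|^2\Big]dt,\qquad\Delta\le I[w;u]-\frac{1-\eta}2\int_0^T\mathbf E|\tilde a|^2dt.\tag{10}$$

*Step 3: completing the square.* Let $b=(1+\theta)a-\theta\tilde a$. By (9),

$$\mathbf E[u'b]=(1+\theta)\mathbf E[u'a],\qquad\mathbf E|b|^2=(1-\theta^2)\mathbf E|a|^2+\theta^2\mathbf E|\tilde a|^2.$$

Add the two relations in (10) with weights $1-\theta^2$ and $\theta^2$:

$$\Delta\le\theta^2I[w;u]+\int_0^T\mathbf E\Big[(1-\theta)u'b-\frac{1-\eta}2|b|^2\Big]dt.$$

The bracket is at most $(1-\theta)^2|u|^2/(2(1-\eta))$. ∎

We always take $\theta=P/(R+P)$, for which $\theta^2R+(1-\theta)^2P=K$. The right side of (8) is linear in information and energy. Applying the lemma to regular conditional laws and averaging therefore gives a version conditioned on data known at time zero. In that version $\Phi$ may depend on those data.

## IV. Control Process Construction

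### A. The feedback law

For $\Phi$ and $\Sigma_\nu$ as above, define

$$\Sigma_t=\Sigma_\nu+\int_t^T\Phi\Phi'ds,\qquad\ell(t)=\frac12\ln\frac{\det\Sigma_0}{\det\Sigma_t}.$$

Then $\dot\ell=\frac12\operatorname{Tr}(\Phi'\Sigma_t^{-1}\Phi)$. Put $\gamma=R/K$ and $\beta=\sqrt{P/K}$, so that $\gamma>1$ and $\beta^2/\gamma=\beta^2-1$. The sensor keeps a vector $e$ and the controller a vector $m$. They use the link (6) as follows:

$$\begin{aligned}s&=\tfrac\gamma\beta\,\Phi'\Sigma_t^{-1}e,&\qquad de&=\Phi\,(dw-\beta\,dz),\\ u&=-\Phi'\Sigma_t^{-1}m,&dm&=\Phi\,(u\,dt+\beta\,dz).\end{aligned}\tag{11}$$

Thus $d(e+m)=\Phi(u\,dt+dw)$. The vector $e$ is the error not yet reported, and $m$ is the error reported but not yet corrected.

**Lemma IV.1.** *Let $\Pi_t=\operatorname{diag}\big((\beta^2-1)\Sigma_t,\;\beta^2\Sigma_t\big)$.*

1. *Suppose $(e_0,m_0)$ is centred and independent of the noises, with covariance $\preceq\Pi_0$. Then $(e_t,m_t)$ has covariance $\preceq\Pi_t$, and*
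$$\tfrac12\mathbf E\int_0^t|s|^2\le\frac RK\,\ell(t),\qquad\tfrac12\mathbf E\int_0^t|u|^2\le\frac PK\,\ell(t).$$
2. *Suppose $w=v=0$ and $m_0=0$. Then, with $c$ depending only on $P/R$,*
$$\int_0^T(|s|^2+|u|^2)\,dt+\big|\Sigma_\nu^{-1/2}(e_T+m_T)\big|^2\le c\,e_0'\Sigma_0^{-1}e_0.$$

*Proof.* With $J=\Phi\Phi'\Sigma_t^{-1}$, the closed loop is

$$de=-\gamma Je\,dt+\Phi(dw-\beta\,dv),\qquad dm=J(\gamma e-m)\,dt+\beta\Phi\,dv.$$

Substitute $\Pi_t$ into its covariance equation. The $ee$, $em$ and $mm$ blocks of the right side are $\Phi\Phi'$ times

$$-2\beta^2+1+\beta^2,\qquad\beta^2-\beta^2,\qquad-2\beta^2+\beta^2.$$

These are the blocks of $\dot\Pi_t$, so $\Pi_t$ is a solution. The equation preserves the order of initial covariances. Hence $\frac12\mathbf E|s|^2\le\gamma\dot\ell$ and $\frac12\mathbf E|u|^2\le\beta^2\dot\ell$, which proves item 1.

Without noise, put $r=\Phi'\Sigma_t^{-1}e$. Then

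$$\frac d{dt}\,e'\Sigma_t^{-1}e=(1-2\gamma)|r|^2\le-|r|^2,$$

$$\frac d{dt}\,m'\Sigma_t^{-1}m=-|u|^2-2\gamma u'r\le-\tfrac12|u|^2+2\gamma^2|r|^2.$$

Integrating these gives item 2. ∎

### B. Proof of Theorem II.1

After subtracting the free response, $y=\xi+\nu$. Here $\Phi(t)$ is $\varepsilon C$ times the transition matrix from $t$ to $T$ times $B(t)$, so $\Gamma=\varepsilon^2CW_TC'$ and $\ell(T)=G$. Put $h_0=\frac12\ln\det(2\pi e\Sigma_0)$.

*Upper bound.* Since $\Gamma\preceq\Sigma_0$, we have $|\Sigma_0^{-1/2}\int\Phi u\,dt|^2\le\int|u|^2dt$. Hence $\mathbf E|\Sigma_0^{-1/2}y|^2\le2(k+2P)$, and (3) gives

$$h[y]\le h_0+\frac k2\ln2+\frac k2\ln\Big(1+\frac{2P}k\Big).$$

We also have $h[y\mid M]\ge h[\nu]=h_0-G$. Lemma III.1, conditioned on $M$ and with $\eta=k/(k+2K)$, gives

$$h[y\mid M]\ge h_0-K-\frac k2-\frac k2\ln\Big(1+\frac{2K}k\Big).$$

Subtract, and use $K\le P$.

*Lower bound.* Take $M\sim\mathcal N(0,\beta^2\Sigma_0)$, $e_0=0$ and $m_0=-M$. Run (11) until a time $t_1$ with $\ell(t_1)=\min\{K,G\}$, and set $u=s=0$ afterwards. Both budgets are met by Lemma IV.1. The vector

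$$y-M=e_{t_1}+m_{t_1}+\int_{t_1}^T\Phi\,dw+\nu$$

has covariance $\preceq2\beta^2\Sigma_{t_1}$. Therefore $I[M;y]\ge h[M]-h[y-M]\ge\ell(t_1)-\frac k2\ln2$. ∎

## V. Asymptotic Analysis

We prove Theorem II.2 by cutting time into windows of integer length $\tau\ge2$. Constants $c$ depend only on the system, $R$ and $P$. Constants $L$ may also depend on $\tau$. Both may change from line to line.

### A. One window

For $a\in\mathbb T^n$ put

$$\Phi_a(t)=D\varphi_{t,\tau}(\varphi_{0,t}a)B,\quad\Gamma_\tau(a)=\int_0^\tau\Phi_a\Phi_a'\,dt,\quad G_\tau(a)=\tfrac12\ln\det(I+\Gamma_\tau(a)).$$

Suppose a window starts at $a+\varepsilon d$. Let $\xi=\int_0^\tau\Phi_a(u\,dt+dw)$ and $D=\sup_{t\le\tau}|\int_0^t(u\,ds+dw)|$. Lift the motion to $\mathbb R^n$. The noise is additive, so Gronwall's inequality and Taylor's formula give, path by path,

$$\begin{aligned}\sup_{t\le\tau}|x(t)-\varphi_{0,t}a|&\le L\varepsilon(|d|+D),\\ \big|x(\tau)-F^\tau a-\varepsilon\big(DF^\tau(a)d+\xi\big)\big|&\le L\varepsilon^2(|d|+D)^2.\end{aligned}\tag{12}$$

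The same definitions and bounds apply to a single period.

**Lemma V.1.**

1. *$DF^\tau(a)DF^\tau(a)'\preceq c\,\Gamma_\tau(a)$ for all $a$ and $\tau$.*
2. *If $\mu$ is $F$-invariant, then $\limsup_\tau\frac1\tau\int G_\tau\,d\mu\le\Lambda_\mu$.*
3. *If $\mu$ is $F^\tau$-invariant and $\bar\mu=\frac1\tau\sum_{j<\tau}F^j_*\mu$, then $\int G_\tau\,d\mu\ge\tau\Lambda_{\bar\mu}-c$.*

The proof is in the Appendix.

### B. The lower bound

Fix an invariant $\mu$ and a number $\Lambda^*>\Lambda_\mu$. The strategy works in blocks. Each block carries an independent message $a\sim\mu$. It consists of a reset followed by $N=\lceil\varepsilon^{-3}\rceil$ windows in which the state tracks the orbit of $a$.

Let $J_i$ be the supremum of the increments of $(w,v)$ in window $i$, and $J_{-1}$ the same for the reset. Call the block *good* if all of these are at most $\varepsilon^{-1/5}$. By Gaussian tail bounds, the probability of the complement vanishes faster than any power of $\varepsilon$.

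*1) Reset.* For one period set $u=0$ and $s=\tilde x/\varepsilon$, where $\tilde x\in[0,1)^n$ represents the state at the start of the block. The controller then knows the current state to within $c\varepsilon J_{-1}$. It rounds this estimate and the target $a$ to a finite $\varepsilon$-net, and applies $u=\bar u/\varepsilon$ with $\bar u$ from (A2). By Gronwall's inequality the state arrives within $c\varepsilon(1+J_{-1})$ of $a$. Both costs are at most $c\varepsilon^{-2}$.

*2) Tracking.* Let $a_i=F^{i\tau}a$, and let $\varepsilon d_i$ be the shortest displacement from $a_i$ to the state at the start of window $i$. Put $\tilde d_i=d_i$ if $|d_i|\le\varepsilon^{-1/4}$, and $\tilde d_i=0$ otherwise. In this window run (11) with

$$\Phi=\Phi_{a_i},\qquad\Sigma_\nu=\sigma I,\qquad e_0=DF^\tau(a_i)\tilde d_i,\qquad m_0=0,$$

where $\sigma\le1$ is chosen below. By linearity,

$$DF^\tau(a_i)\tilde d_i+\xi_i=e_\tau+m_\tau=\bar d_i+\zeta_i,$$

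where $\bar d_i$ is the response to $e_0$ and $\zeta_i$ the response to the noises.

Lemma V.1(1) gives $e_0'\Sigma_0^{-1}e_0\le c|\tilde d_i|^2$, so Lemma IV.1(2) gives $|\bar d_i|^2\le c\sigma|\tilde d_i|^2$. Fix $\sigma$, independently of $\tau$, so that $|\bar d_i|\le|\tilde d_i|/2$. Lemma IV.1(1) gives $\mathbf E|\zeta_i|^2\le c$. Since (11) is linear with $C^1$ coefficients, we also have $|\zeta_i|\le LJ_i$ and $D_i\le L(|\tilde d_i|+J_i)$.

In a good block and for small $\varepsilon$, (12) now shows by induction that

$$|d_{i+1}|\le\tfrac12|d_i|+|\zeta_i|+1\le\varepsilon^{-1/4}.$$

The state thus stays within $L\varepsilon^{3/4}$ of the planned orbit. The same recursion, Minkowski's inequality and the small probability of a bad block give $\mathbf E|\tilde d_i|^2\le c$.

*3) Cost.* Given the past, the response to the noises is centred, so the two costs in Lemma IV.1 add. Also $a_i\sim\mu$ and $\ell(\tau)\le G_\tau(a_i)+\frac n2\ln(1/\sigma)$. The mean sensing and actuation costs of a window are therefore at most

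$$\frac RK\Big(\int G_\tau\,d\mu+c\Big)\qquad\text{and}\qquad\frac PK\Big(\int G_\tau\,d\mu+c\Big).$$

Choose $\tau$ large, using Lemma V.1(2), and then $\varepsilon$ small, so that the reset is negligible. A block then costs at most $R\Lambda^*/K$ and $P\Lambda^*/K$ per unit time. We run blocks for a fraction $\min\{1,K/\Lambda^*\}$ of the horizon and set $u=s=0$ otherwise.

*4) Information.* Let $\mathcal P$ be a grid partition with $\mu$-null boundaries, and let $\alpha>0$ be small. Choose $\rho$ so that the $\rho$-neighbourhood of the boundaries has measure less than $\alpha$. By (A3) and compactness there are $j_0$ and $\rho_1>0$ such that

$$\operatorname{dist}(a,b)\ge\rho\quad\Longrightarrow\quad\max_{1\le j\le j_0}|g(F^ja)-g(F^jb)|>2\rho_1.$$

To estimate the cell of $F^ja$, the observer picks a cell containing a point whose next $j_0$ outputs are within $\rho_1$ of those observed. For small $\delta$ and $\varepsilon$ the error probability is at most $2\alpha$.

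Any $l$ consecutive cells have joint entropy at least $l\,h_\mu(F,\mathcal P)$. Fano's inequality, applied to each cell, shows that a block carries at least

$$(N\tau-j_0)\big(h_\mu(F,\mathcal P)-H_2(2\alpha)-2\alpha\ln\#\mathcal P\big)$$

nats, where $H_2$ is the binary entropy. The block messages are independent, so the total information is at least the sum over blocks. Let $\alpha\to0$, refine $\mathcal P$, let $\Lambda^*\downarrow\Lambda_\mu$, and take the supremum over $\mu$. This proves $\kappa^-\ge\Psi(K)$.

### C. The upper bound

Fix $\delta$ and $\tau$. Take a sequence of strategies that realizes the two inner upper limits in $\kappa^+$, with $\varepsilon\to0$ and $\varepsilon T\to\infty$. Extending the control by zero, we may assume $T=N\tau$. Let $X_i=x(i\tau)$. The energy budget gives

$$\sum_{i<N}\mathbf ED_i^2\le LN.\tag{13}$$

Along a subsequence, the average of the laws of $X_0,\dots,X_{N-1}$ converges to a measure $\mu$. By (12) and (13), $\mu$ is $F^\tau$-invariant. Define $\bar\mu$ as in Lemma V.1. The estimates below hold far enough along this subsequence.

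We describe the motion at two resolutions. Choose a grid of mesh $1/q$, shifted so that its boundaries are $\mu$-null. Refine it to a grid with mesh in $[\varepsilon/2,\varepsilon]$. Let $Q_i$ and $S_i$ be the centres of the coarse and fine cells containing $X_i$. Write $Q$ and $S$ for the sequences over $0\le i\le N$. Then $Q$ is a function of $S$.

*1) The observer sees only the coarse sequence.* For $i\tau<j\le(i+1)\tau$ let $\hat y_j=g(F^{j-i\tau}Q_i)$. Given $Q$, compare the law of the outputs with that of independent Gaussians $\mathcal N(\hat y_j,\delta^2I)$. This gives

$$I[M;y\mid Q]\le I[x(\cdot);y\mid Q]\le\frac1{2\delta^2}\sum_j\mathbf E|g(x(j))-\hat y_j|^2.$$

Hence, by (12) and (13),

$$I[M;y]\le I[M;Q]+LT\,(q^{-2}+\varepsilon^2)/\delta^2.\tag{14}$$

*2) Entropy of the coarse sequence.* Fix an integer $l$. Subadditivity and concavity bound $H[Q]/N$, up to $o(1)$, by $1/l$ times the entropy of the averaged law of $(Q_i,\dots,Q_{i+l-1})$. By (12) and (13), the averaged law of $(X_i,\dots,X_{i+l-1})$ converges to that of $(a,F^\tau a,\dots,F^{(l-1)\tau}a)$ with $a\sim\mu$. The boundaries are null, so the entropies converge. Letting $l\to\infty$ gives

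$$\limsup\frac{H[Q]}T\le\frac{h_\mu(F^\tau)}\tau=h_{\bar\mu}.\tag{15}$$

*3) Entropy of the fine sequence.*

**Lemma V.2.** *With $\mathcal G=\sum_{i<N}\mathbf E\,G_\tau(S_i)$,*

$$H[S]\le\mathcal G+cN\ln\tau,\qquad H[S\mid M]\ge\mathcal G-KT-cN\ln\tau.$$

*Proof.* Linearize window $i$ at $a=S_i$, so that $X_i=S_i+\varepsilon d_i$ with $|d_i|\le\sqrt n$. Let $\varepsilon Y_i$ be the shortest displacement from $F^\tau S_i$ to $S_{i+1}$. Given $S_i$, the vector $Y_i$ determines $S_{i+1}$ and lies in a translate of a cubic lattice with mesh in $[\frac12,1]$. We claim that

$$Y_i=DF^\tau(S_i)d_i+\xi_i+r_i,\qquad|r_i|\le\sqrt n+L\varepsilon(1+D_i)^2.\tag{16}$$

By (12), this holds for some lift $\tilde Y_i$ with $|\tilde Y_i|\le L(1+D_i)$. If $\tilde Y_i\ne Y_i$, then $\varepsilon|\tilde Y_i|\ge\frac12$, and so $|Y_i-\tilde Y_i|\le2|\tilde Y_i|\le4\varepsilon|\tilde Y_i|^2$. This proves (16). By (13), the average of $\mathbf E|r_i|$ is at most $c$.

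Let $P_i$ be half the mean energy of $u$ in window $i$, so $\sum_iP_i\le PT$. Let $U_i$ be independent and uniform on a centred cell of the lattice. Lemma V.1(1) and the bound on $\int\Phi u\,dt$ in Section IV-B give

$$\mathbf E\big|(I+\Gamma_\tau(S_i))^{-1/2}(Y_i+U_i)\big|\le c+\sqrt{2P_i}+\mathbf E|r_i|.$$

By (3),

$$H[S_{i+1}\mid S_i]\le h[Y_i+U_i\mid S_i]+n\ln2\le\mathbf E\,G_\tau(S_i)+n\ln\big(c(1+\sqrt{P_i}+\mathbf E|r_i|)\big).$$

Summing and using Jensen's inequality proves the first bound.

For the second, let $w_{(i)}$ be the increments of $w$ in window $i$, and $u_{(i)}$ the control there. Let $\mathcal H_i$ be generated by $M$, $w_{(<i)}$ and $u_{(<i)}$. Put $R_i=I[w_{(i)};u_{(i)}\mid\mathcal H_i]$. The chain rule gives

$$\sum_iR_i\le\sum_iI[w_{(i)};u\mid M,w_{(<i)}]=I[w;u\mid M]\le RT.$$

The variables $S_0,\dots,S_i$ and $d_i$ are $\mathcal H_i$-measurable. For an independent standard Gaussian $\nu$, (16) gives

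$$H[S_{i+1}\mid\mathcal H_i]\ge I[Y_i;\xi_i+\nu\mid\mathcal H_i]\ge h[\xi_i+\nu\mid\mathcal H_i]-h[\nu-r_i].$$

Apply Lemma III.1 with $\eta=1/\tau$ to the first term and (3) to the second. The right side is at least

$$\mathbf E\,G_\tau(S_i)-\frac{\theta^2R_i+(1-\theta)^2P_i}{1-1/\tau}-\frac n2\ln\tau-n\ln\big(c(1+\mathbf E|r_i|)\big).$$

Now sum over $i$, using $H[S\mid M]\ge\sum_iH[S_{i+1}\mid\mathcal H_i]$ and $KT/(1-1/\tau)\le KT+2KN$. ∎

The lemma gives $I[M;Q]\le I[M;S]\le KT+cN\ln\tau$. Insert this in (14), let $q\to\infty$, and then let $\tau\to\infty$. This proves $\kappa^+\le K$. Likewise (14) and (15) give $\kappa^+\le h_{\rm top}$. The proof of (7) is complete.

### D. Hyperbolic systems

Under (H), uncertainty left at the scale of the noise must later appear in the coarse sequence. This principle is familiar from random perturbations of hyperbolic systems [23]. We need it for arbitrary controls of bounded mean energy.

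**Lemma V.3.** *Assume (H). For every small $\eta>0$ there is a constant $c_\eta$, independent of $\tau$ and $q$, such that for all sufficiently large $q$,*

$$\limsup\frac{H[S\mid Q]}T\le3n\eta+c_\eta\frac{\ln\tau}\tau.$$

*Proof. Step 1: adapted seminorms.* In this proof $c$ may depend on $\eta$. Take $\lambda>1$ below the expansion rate of $E^u$, and assume $\eta\le1$ and $1+5\eta\le\lambda$. Extend the projection $\pi_x$ onto $E^u$ along $E^{cs}$ to a continuous matrix function on $\mathbb T^n$. For a large integer $l_0$ define

$$|d|^u_x=\sum_{l<l_0}\lambda^l|DF^{-l}(x)\pi_xd|,\qquad|d|^{cs}_x=\sum_{l<l_0}(1+\eta)^{-l}|DF^l(x)(I-\pi_x)d|.$$

Their sum lies between $|d|$ and $c|d|$. Over $\Omega$, telescoping shows that $DF$ multiplies the first by at least $\lambda$ and the second by at most $1+\eta$.

Consider two paths $x$ and $\tilde x$. Let $\alpha_j$ and $\omega_j$ be these two seminorms, at $x(j)$, of the shortest displacement from $x(j)$ to $\tilde x(j)$. Put $\chi_j=\operatorname{dist}(x(j+1),Fx(j))$, and define $\tilde\chi_j$ likewise. By uniform continuity there is $\rho>0$ such that

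$$\begin{aligned}\alpha_{j+1}&\ge\lambda\alpha_j-\eta(\alpha_j+\omega_j)-b_j,\\ \omega_{j+1}&\le(1+\eta)\omega_j+\eta(\alpha_j+\omega_j)+b_j\end{aligned}\tag{17}$$

with $b_j=c(\chi_j+\tilde\chi_j)$, whenever $x(j)$ is within $\rho$ of both $\Omega$ and $\tilde x(j)$. Jumps larger than $\rho$ are covered by enlarging $c$, since $\alpha_j$ and $\omega_j$ are bounded.

*Step 2: exceptional times.* Let $I_j=1$ if

$$\operatorname{dist}(x(j),\Omega)\ge\rho\quad\text{or}\quad\operatorname{dist}(x(j),F^{j-i\tau}Q_i)>\rho/2,\qquad i=\lfloor j/\tau\rfloor,$$

and $I_j=0$ otherwise. Define $\tilde I_j$ likewise. For two paths with the same $Q$, (17) holds at every $j<T$ with

$$b_j=c\,(\chi_j+I_j+\tilde\chi_j+\tilde I_j).$$

Let $b_T$ be a constant that bounds $\alpha_T$.

There are $\rho_1>0$ and $j_1$ such that every $\rho_1$-pseudo-orbit has at most $j_1$ terms at distance $\ge\rho$ from $\Omega$. Otherwise, arbitrarily fine pseudo-orbits would contain arbitrarily close pairs of such terms, and a limit point would be chain recurrent.

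Applying (12) to single periods gives $\sum_j\mathbf E\chi_j^2\le c\varepsilon^2T$. The mean number of jumps larger than $\rho_1$ is thus at most $c\varepsilon^2T$. So the first condition in $I_j$ holds at most $c(1+\varepsilon^2T)$ times on average. For large $q$, (12), (13) and Chebyshev's inequality show that the second holds at most $L\varepsilon^2T/\rho^2$ times on average. Both counts are $o(\varepsilon T)$. Hence, if both paths have the law of the controlled process,

$$\sum_{j\le T}\mathbf E\,b_j\le c\,\varepsilon T.\tag{18}$$

*Step 3: two copies.* Fix $i$. Let $\tilde x$ be a conditionally independent copy of $x$ given $(S_0,\dots,S_i,Q)$. Put $Z_j=\sum_{l=j}^T(1+3\eta)^{j-l}b_l$. Subtracting the two lines of (17) gives

$$\alpha_{j+1}-\omega_{j+1}\ge(1+3\eta)(\alpha_j-\omega_j)-2b_j.$$

Backward induction from $T$ yields $\alpha_j\le\omega_j+2Z_j$. The second line of (17) then gives $\omega_{j+1}\le(1+3\eta)\omega_j+3Z_j$. The copies share $S_i$, so $\omega_{i\tau}\le c\varepsilon$. Therefore

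$$\operatorname{dist}(X_{i+1},\tilde X_{i+1})\le c\,(1+3\eta)^\tau\Big(\varepsilon+\sum_{j=i\tau}^{(i+1)\tau}Z_j\Big).\tag{19}$$

By conditional independence and the integer version of (3),

$$H[S_{i+1}\mid S_0,\dots,S_i,Q]\le H[S_{i+1}\mid\tilde S_{i+1}]\le n\ln\Big(c+\frac c\varepsilon\,\mathbf E\operatorname{dist}(X_{i+1},\tilde X_{i+1})\Big).$$

The coupling depends on $i$. The means $\mathbf E\,b_j$ do not, since they involve only the marginal laws. By (18) and (19), the argument of the logarithm has average over $i$ at most $c\tau(1+3\eta)^\tau$. The chain rule and Jensen's inequality finish the proof. ∎

We can now prove item 3 of Theorem II.2. By Lemma V.1(3), $\mathcal G/N\to\int G_\tau\,d\mu\ge\tau\Lambda_{\bar\mu}-c$. Also

$$H[Q\mid M]\ge\max\{0,\;H[S\mid M]-H[S\mid Q]\}.$$

Combining this with (15) and Lemmas V.2 and V.3 gives

$$\limsup\frac{I[M;Q]}T\le h_{\bar\mu}-\max\{0,\Lambda_{\bar\mu}-K\}+3n\eta+c_\eta\frac{\ln\tau}\tau.$$

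If $h\le\Lambda$ and $\Lambda>K$, then $h-\Lambda+K\le hK/\Lambda$. By Ruelle's inequality, the first two terms on the right therefore total at most $\Psi(K)$. Insert this in (14), and let $q\to\infty$, $\tau\to\infty$ and $\eta\to0$, in that order. This gives $\kappa^+\le\Psi(K)$ and completes the proof of Theorem II.2. ∎

## VI. Examples

The nonlinear examples assume (A1)–(A3).

*Open loop.* Let $R\to0$. Theorem II.1 bounds the linear capacity by $k+k\ln(1+2P/k)$ for every horizon, in line with the saturation found in [2]. Theorem II.2 gives rate zero for every weakly driven nonlinear system. Chaos alone does not give a weak agent a positive rate.

*Conservative systems and chaotic attractors.* Pesin's formula $h_\mu=\Lambda_\mu$ holds for volume when $\operatorname{div}_xf=0$ [24], and for every Sinai–Ruelle–Bowen measure of a $C^2$ diffeomorphism [25]. For such a measure,

$$\kappa=\frac{RP}{R+P}\qquad\text{whenever}\quad\frac{RP}{R+P}\le\Lambda_\mu.$$

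No uniform hyperbolicity is needed. This gives an operational meaning to the exponent sum proposed in [5]: every rate up to $\Lambda_\mu$ is attained, and (1) gives exactly the budgets required.

*A horseshoe.* Suppose (H) holds, and all the entropy is carried by a two-branch horseshoe with one unstable direction and constant expansion factor $\lambda>2$. Then

$$\kappa=\min\Big\{\ln2,\;\frac{\ln2}{\ln\lambda}\,K\Big\}.$$

The upper bound in (7) is therefore not always attained. Part of the budget goes to keeping the state on the horseshoe.

*An unstable equilibrium.* It has $\Lambda_\mu>0$ and $h_\mu=0$. It makes $G$ large in the linearized problem, but contributes nothing to (2). Over long horizons, the exponents measure the cost of a behaviour and the entropy measures its yield.

## VII. Summary

For systems whose noise enters through the actuator, sensing and actuation limit control capacity through the series combination (1). We determined the capacity of linear systems up to a logarithmic term. For weakly driven, controllable and observable systems on a torus, we determined the limiting rate in three cases: when a measure satisfying Pesin's formula has entropy at least $K$, when $K$ is at least every exponent sum, and for all budgets under (H).

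Outside these cases we prove only the bounds (7). The budgets are totals over the horizon, not peak constraints. Attainability is shown for a Gaussian link whose sensor knows the state, the plan and the past link output; for other links we prove only the upper bounds. Process noise that bypasses the actuator is not treated.

## Appendix: Proof of Lemma V.1

Splitting the window into periods gives, with $b=F^\tau a$,

$$\Gamma_\tau(a)=\sum_{j=0}^{\tau-1}DF^j(F^{-j}b)\,\Gamma_1(F^{-j-1}b)\,DF^j(F^{-j}b)'.\tag{20}$$

By (A1) and compactness, $DF(a)DF(a)'\preceq c\,\Gamma_1(a)$. Keeping only the term $j=\tau-1$ proves item 1.

The matrices $DF^j(F^{-j}b)'$ form a cocycle over $F^{-1}$ with exponents $\lambda_i(b)$. By Oseledets' theorem [26], for $\mu$-almost every $b$ there is an orthonormal basis $o_1,\dots,o_n$ with

$$\frac1j\ln|DF^j(F^{-j}b)'o_i|\to\lambda_i(b).$$

Hadamard's inequality in this basis and (20) give

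$$\limsup_\tau\frac1\tau G_\tau(F^{-\tau}b)\le\sum_i\max\{\lambda_i(b),0\}.$$

The functions $G_\tau/\tau$ are uniformly bounded. Fatou's lemma and the invariance of $\mu$ prove item 2.

By item 1, $G_\tau\ge\ln\max_{0\le l\le n}\|\wedge^lDF^\tau\|-c$. This logarithm is subadditive along orbits. Its integral against an $F^\tau$-invariant $\mu$ is therefore at least the mean sum of the positive exponents of $F^\tau$, which is $\tau\Lambda_{\bar\mu}$. This proves item 3. ∎
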